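# Weak Components Collapse onto Single Fibers in Robust Orthogonal Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal tensor approximation with the Cauchy loss is designed for data corrupted by Cauchy noise. We ask whether its global minimizer finds the latent factors under that noise. For tensors with one long mode, such as videos, the answer is governed by

$$\lambda_*=(\delta+\gamma)^2\Big[2\log\Big(1+\frac\gamma\delta\Big)-\frac{\gamma}{2\delta}\Big],$$

where $\gamma$ and $\delta$ are the scales of the noise and of the loss. If some component has energy per frame below $\lambda_*$, every global minimizer is inconsistent, however many frames are observed. This includes maximum likelihood, where $\lambda_*=(8\log2-2)\delta^2$. When $\gamma/\delta$ is below a constant, we prove that the threshold is exact for every fixed rank. Each component above it is recovered, and each component below it is replaced by a single fiber on which the fit copies the noise. An incoherence constraint removes the threshold at every scale.

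## 1 Introduction

The canonical polyadic decomposition writes a multiway array as a sum of rank-1 terms. In image coding and video analysis, the spatial factor matrices are often taken to have orthonormal columns. Every frame is then a combination of a few common patterns, with coefficients of its own.

To make this approximation resistant to heavy tails, Yang and Feng [1] replaced least squares by the Cauchy loss. They obtained their model as a maximum a posteriori estimate under Cauchy noise, and proved that their half-quadratic ADMM (HQ-ADMM) converges to a stationary point. The robustness of the model was supported by the redescending property of the loss and by experiments.

The redescending property limits the influence of a large residual. It does not prevent the model from removing residuals by devoting a whole component to one pixel. Such a component is feasible, and its reward grows linearly with the number of frames, as does the reward of a true component. It is therefore natural to ask which of the two a global minimizer prefers.

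In this work we compute the energy $\lambda_*$ at which the two rewards balance. We show that weaker components make the estimator inconsistent, and we describe all global minimizers for an interval of values of $\gamma/\delta$. The main difficulty is to exclude patterns that are partly concentrated and partly spread out. At the maximum likelihood scale $\delta=\gamma$ we prove failure below $\lambda_*$, but not recovery above it.

Sect. 2 gives the setting and some estimates for the loss. Sect. 3 eliminates the coefficients of the frames. The main theorems are stated and proved in Sect. 4, and Sect. 5 concludes.

## 2 Problem Formulation and the Statistical Model

**Notations.** $\|\cdot\|$ is the Euclidean norm and $e_l$ is a coordinate vector. The vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $\mathbb R^S$ is the space of such vectors. For a subspace $V$ with orthogonal projector $P$, the *leverages* are $p_l=P_{ll}$, and $w(V)=(\sum_lp_l^2)^{1/2}$. Note that $x_l^2\le p_l\|x\|^2$ for $x\in V$.

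Let $d\ge3$ and $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$. We study the model of [1] with $d-1$ orthonormal factors, which for $d=3$ is the version used there for video:

$$\begin{aligned}\min\ &\sum_{i_1,\dots,i_d}\log\big(1+(\mathcal A-\mathcal X)_{i_1\cdots i_d}^2/\delta^2\big),\qquad \mathcal X=\sum_{k=1}^R\sigma_k\bigotimes_{j=1}^du_{j,k},\\ {\rm s.t.}\ &\|u_{1,k}\|=1\ \ (1\le k\le R),\qquad U_j^\top U_j=I\ \ (2\le j\le d),\end{aligned}\tag{1}$$

where $U_j=[u_{j,1},\dots,u_{j,R}]$. Minimizers exist because the loss is coercive and $\|\mathcal X\|_F=\|\sigma\|$.

Put $N=n_1$, $M=n_2\cdots n_d$ and $n=n_2+\dots+n_d$. We call the slices $a_1,\dots,a_N\in\mathbb R^M$ of $\mathcal A$ *frames* and their coordinates *pixels*. The orthonormal vectors $b_k=\bigotimes_{j\ge2}u_{j,k}$ are the *patterns*. The entries of one pixel across all frames form a *fiber*.

The data are $\mathcal A=\mathcal A_0+\mathcal N$, or $a_r=m_r+\xi_r$ frame by frame. The tensor $\mathcal A_0$ is feasible for (1), and its parameters carry a superscript $0$. We let $N\to\infty$ with $d,R,\gamma,\delta,\Lambda$ and $\lambda_1>\dots>\lambda_R>0$ fixed, under the following assumptions.

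- The entries of $\mathcal N$ are i.i.d. with density $\gamma/(\pi(\gamma^2+t^2))$.
- The first mode is long: $n\log N=o(N)$.
- The true patterns are spread out: $\|u^0_{j,i}\|_\infty\to0$ for $j\ge2$.
- Component $i$ has energy per frame $\lambda_i$, that is, $\sigma_i^0=\sqrt{N\lambda_i}$. Moreover, $\|m_r\|^2\le\Lambda\gamma\delta$ for all $r$.

**Origin of the threshold.** After rescaling we take $\delta=1$ outside the statements of the theorems. Put

$$\rho(t)=\log(1+t^2),\quad\psi=\rho'/2,\quad\Phi(x)=\sum\nolimits_l\rho(x_l),\quad\mu=2\log(1+\gamma),\quad\kappa=(1+\gamma)^{-2}.$$

Fitting one pixel exactly saves about $\mu$ per frame. Lemma 4.1 will show that a true pattern of energy $\lambda$ saves about $\gamma/2+\kappa\lambda$. These agree when

$$\kappa\lambda_*=\mu-\gamma/2,\tag{2}$$

which is the formula in the abstract. We have $\lambda_*>0$ for $0<\gamma\le9$, and $\lambda_*\sim\frac32\gamma$ as $\gamma\to0$. At $\gamma=1$ we have $\lambda_*=4\,\mathbb E\varrho(\omega)$, where $\omega=1/(1+\xi^2)$ and $\varrho(\omega)=\omega-\log\omega-1$ are the half-quadratic weight and penalty of [1].

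**Remark 2.1.** The closest statistical results are the following. Auddy and Yuan [2] determined, up to logarithmic factors, the signal strength needed by the least squares rank-1 approximation under heavy tails, and showed that this estimator can be suboptimal. Here the loss is robust and may be the exact likelihood, and we obtain the constant and the form of the failure. Shen and Xia [3] proved optimal rates for the pseudo-Huber and absolute losses. They treat well-initialized local solutions of incoherence-constrained problems, under moment conditions that exclude Cauchy noise.

The matrix analogue of (1) was proposed by Xie and Xing [4]. Hilder et al. [5] observed numerically that strong downweighting erodes the weakest component of a robust matrix factorization. A preference for coordinate directions is known in $\ell_1$ hyperplane fitting [6], and inconsistency caused by per-sample parameters goes back to Neyman and Scott [7]. We know of no earlier recovery threshold for the global minimizer of (1).

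### 2.1 Quantitative properties concerning $\rho$

Fix $\bar\gamma\ge\gamma$. The positive constants $C$ (large) and $c$ (small) may change from line to line. They depend only on $d,R,\Lambda,\bar\gamma$, and **not on $\gamma$**. The terms $o(1)$ refer to $N\to\infty$ with $\gamma$ fixed, and are uniform over frames and subspaces. All statements are for large $N$.

For one frame $a=m+\xi$, define

$$\ell(x)=\Phi(a)-\Phi(a-x)=\sum\nolimits_l\ell_l(x_l),\qquad f(x)=\ell(x)+\tfrac\kappa4\Phi(x)=\sum\nolimits_lf_l(x_l).$$

Direct calculation gives $|\rho'|\le1$, $|\rho''|\le2$, $|\rho'''|\le3$, and

$$\log(1+\|x\|^2)\le\Phi(x)\le\|x\|^2,\qquad\Phi(x+z)\le2\Phi(x)+2\Phi(z).\tag{3}$$

With $\bar a_l=\min(|a_l|,1)$, it follows that

$$2\psi(a_l)t-t^2\le\ell_l(t)\le2\rho(a_l)-\rho(t)/2,\tag{4}$$

$$|\ell_l(t)+\rho(t)|\le2\bar a_l|t|,\qquad\ell_l(t)+\rho(t)\le2\psi(a_l)t+2\bar a_lt^2.\tag{5}$$

For (5), note that $\ell_l+\rho$ has derivative $\rho'(t)-\rho'(t-a_l)$. Both $\ell$ and $f$ become convex after adding $2\|\cdot\|^2$. This gives the *vertex bound*: on a polytope of diameter $L$, each exceeds its largest value at a vertex by at most $2L^2$.

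The Poisson integral formula gives, for a noise entry $\xi_l$,

$$\mathbb E\rho(\xi_l+t)=\mu+\rho(\sqrt\kappa\,t),\qquad\mathbb E\psi(\xi_l)^2=\kappa\gamma/2.\tag{6}$$

Since $\|m\|_\infty\to0$, differentiation and continuity yield

$$\mathbb E\psi(a_l)=\kappa m_l(1+o(1)),\quad{\rm Var}\,\psi(a_l)=\tfrac{\kappa\gamma}2+o(1),\quad\kappa-o(1)\le\mathbb E\psi'(a_l)\le\kappa.\tag{7}$$

Once $|m_l|\le\gamma$, the densities of $a_l$ and $\xi_l$ agree within a factor $3$. Hence

$$\mathbb E\bar a_l^2\le C\gamma,\quad\mathbb E\bar a_l\le C\gamma^{3/4},\quad\mathbb Ee^{\rho(a_l)/4}\le1+C\gamma,\quad\mathbb P(|a_l|>t)\le C\gamma/t.\tag{8}$$

In particular, $\psi(a_l)$ and $\psi'(a_l)$ have variance at most $C\gamma$. If $Z_l$ is the centered version of either one and the $v_l$ are fixed vectors or matrices, expanding the fourth power gives

$$\mathbb E\Big\|\sum Z_lv_l\Big\|^4\le C\gamma^2\Big(\sum\|v_l\|^2\Big)^2+C\gamma\sum\|v_l\|^4.\tag{9}$$

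**Proposition 2.1 (Exponential bounds).**

1. *For each $L$ there is $c_L>0$ such that $\mathbb Ee^{\beta f(x)}\le e^{C\beta}$ whenever $\|x\|_\infty\le L$ and $0\le\beta\le c_L\log(e+1/\gamma)$. For a small constant $\beta$, this holds for all $x$.*
2. *If $\gamma\le c$ and $s\ge C$, then $\mathbb P(\ell(x)\ge s)\le C\gamma e^{-s}$ for all $x$.*

*Proof.* By (3) and (6), $\mathbb E\ell_l(t)\le2m_l^2-\kappa\rho(t)/2$. By (5) and (8), ${\rm Var}\,\ell_l(t)\le C\gamma t^2$. Also $|\ell_l(t)|\le|t|$. For $|t|\le L$ and small $c_L$, we therefore get

$$\log\mathbb Ee^{\beta f_l(t)}\le2\beta m_l^2-\beta\kappa\rho(t)/4+C\gamma\beta^2e^{2\beta L}t^2\le2\beta m_l^2.$$

For $|t|>L$, (4) gives $f_l(t)\le2\rho(a_l)-\rho(L)/4$. By (8) and Jensen's inequality, $\mathbb Ee^{\beta f_l(t)}\le1$ if $\beta\le1/8$ and $L$ is a large constant. Multiplying over $l$ proves part 1.

For part 2, let $J=\{l:|x_l|>1\}$. For small $\gamma$, part 1 applies to $x_{J^c}$ both with $\beta=1$ and with $\beta=c\log(1/\gamma)\ge2$. Thus $\mathbb Ee^{\ell(x_{J^c})}\le C$ and $\mathbb P(\ell(x_{J^c})\ge s)\le C\gamma e^{-s}$.

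For $l\in J$, we have $e^{\ell_l(x_l)}\le0.6$ when $|a_l|\le0.1$, while

$$\mathbb E[e^{\ell_l(x_l)};|a_l|>0.1]\le C\gamma\int\frac{dt}{1+(t-x_l)^2}\le C\gamma.$$

If $\ell(x)\ge s>\ell(x_{J^c})$, some $l\in J$ has $|a_l|>0.1$. By Markov's inequality, this event has probability at most $C\gamma e^{-s}|J|(3/4)^{|J|-1}\le C\gamma e^{-s}$. ∎

## 3 The Profiled Objective

For a subspace $V\subset\mathbb R^M$, define

$$G_V(a)=\max_{x\in V}\ell(x),\qquad T_V(a)=\max_{x\in V}\big[\ell(x)+\tfrac\kappa8\Phi(x)\big],\qquad\Gamma(V)=\frac1N\sum_r\mathbb EG_V(a_r).$$

The maxima are attained by (4), and $0\le G_V\le T_V$. Every maximizer $x$ of $\ell$ on $V$ satisfies $\Phi(x)\le8T_V/\kappa$.

Call $V$ *admissible* if it is spanned by the patterns of a feasible point. The matrix $U_1{\rm diag}(\sigma)$ is unrestricted, so (1) amounts to maximizing $\sum_rG_V(a_r)$ over admissible $V$.

We first bound $T_V$ with no condition on the leverages. The repeated removal of bases in the proof follows an idea used for sensitivity bounds [8]. Bounds uniform over the design were obtained for logistic regression in [9].

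**Lemma 3.1.** *Let $\dim V\le R$ and $K\ge C$. With probability at least $1-C\gamma e^{-cK}$,*

$$\ell(x)+\tfrac\kappa8\Phi(x)\le K\,\mathbf 1_{\{\Phi(x)\le K\}}\quad\text{for all }x\in V.$$

*In particular, $\mathbb E[1+T_V;T_V>K]\le C\gamma e^{-cK}$.*

*Proof.* Among the coordinate functionals on $V$, choose a maximal independent family of largest volume. Remove it and repeat, until $\lceil\varepsilon K\rceil$ families are removed or only zero functionals remain. Here $\varepsilon$ is a small constant. Let $S$ be the set of removed indices.

By Cramer's rule, each remaining functional is a combination of any removed family $B$ with coefficients in $[-1,1]$. By (3), $\rho(x_l)\le R\Phi(x_B)$ for $l\notin S$. Choosing the best $B$, we see that $\Phi(x)\le K$ implies $\rho(x_l)\le R/\varepsilon$ off $S$. Hence $\|x_{S^c}\|_\infty\le C$ and $\|x_{S^c}\|^2\le CK$.

Cover these vectors by $CK^{R/2}$ unit cubes in the space $\{x_{S^c}:x\in V\}$. Apply Proposition 2.1(1) at the vertices, with the largest permitted $\beta$. By the vertex bound, $f(x_{S^c})\le\kappa K/32$ for all such $x$, except with probability $C\gamma e^{-cK}$.

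Next, $f(x_S)\le2\Phi(a_S)$ by (4). For small $\varepsilon$, (8) gives

$$\mathbb P\big(2\Phi(a_S)>\kappa K/32\big)\le\frac{(1+C\gamma)^{|S|}-1}{e^{\kappa K/256}-1}\le C\gamma e^{-cK}.$$

Outside these events, $f\le\kappa K/16$ on $V\cap\{\Phi\le K\}$. A union bound over $K,2K,4K,\dots$ also gives $f(x)\le\kappa\Phi(x)/8$ whenever $\Phi(x)>K$. ∎

**Lemma 3.2.** *For $F=G$ and for $F=T$,*

$$\sup_{V\ {\rm admissible}}\frac1N\sum_r\big[F_V(a_r)-\mathbb EF_V(a_r)\big]\le o_{\mathbb P}(1).$$

*Proof.* Write $f^{(r)}$ for the function $f$ of frame $r$. We claim that, with probability tending to one,

$$\sum_{r\in I}f^{(r)}(x_r)\le C(n+|I|)\log N\tag{10}$$

for all sets $I$ of frames, all admissible $V$ and all $x_r\in V$.

Since $NM\le N^d$, we may assume that all data entries have modulus at most $N^{d+1}$. Replace the entries of the $x_r$ with modulus above $N^{9(d+1)}$ by zero. By (4), this does not decrease the sum. Round the other entries to multiples of $N^{-d}$, which changes the sum by at most $2$.

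The result is determined by the signs of at most $N^C$ polynomials of degree $d$ in $R(n+|I|)$ variables. Any $s\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(Cds/p)^p$ sign patterns [10, 11]. Counting also the choice of $I$, there are at most $N^{C(n+|I|)}$ rounded arrays for each value of $|I|$. Proposition 2.1(1) and a union bound prove (10).

Now let $x_r$ attain $F_V(a_r)$. Take $K=C'\log N$ with $C'$ large, and let $I=\{r:\Phi(x_r)>K\}$. By (10),

$$\sum_{r\in I}F_V(a_r)\le C(n+|I|)\log N-\kappa K|I|/8\le Cn\log N=o(N).$$

For the other frames, $\|x_r\|\le e^{K/2}$. The feasible matrices $(U_2,\dots,U_d)$ have a net of mesh $N^{-d}e^{-K/2}$ and size $N^{Cn}$. If $V'$ comes from the nearest net point, then $F_V(a_r)\le F_{V'}(a_r)+o(1)$ for $r\notin I$. The same comparison in reverse, together with Lemma 3.1, gives $\mathbb EF_{V'}\le\mathbb EF_V+o(1)$.

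Finally, the variables $F_{V'}(a_r)$ are nonnegative, independent and uniformly subexponential. Bernstein's inequality and a union bound over the net complete the proof. ∎

Orthonormality enters through the next lemma. For feasible patterns $b_k$, put

$$\Sigma=\frac1N\sum_rm_rm_r^\top,\qquad D_{ik}=|\langle b_i^0,b_k\rangle|,\qquad\theta_k=1-\sum_iD_{ik},$$

$$\nu_k=\sum_{i<i'}\big(\sqrt{\lambda_i}-\sqrt{\lambda_{i'}}\big)^2D_{ik}D_{i'k}.$$

**Lemma 3.3.**

1. *All row and column sums of $D$ are at most $1$, and $\sum_k|(b_k)_l|\le1$ for each pixel $l$.*
2. *$b_k^\top\Sigma b_k\le\sum_i\lambda_iD_{ik}-\nu_k$.*
3. *$\|(b_k)_S\|^2\le\theta_k+o(1)$ for sets $S$ of bounded size, and $\|b_k\|_4^2\le\theta_k+o(1)$.*

*Proof.* We have $D_{ik}\le|\langle u^0_{2,i},u_{2,k}\rangle|\,|\langle u^0_{3,i},u_{3,k}\rangle|$. The Cauchy–Schwarz and Bessel inequalities bound the row and column sums. The same argument applies with $e_l$ in place of $b_i^0$.

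For part 2, note that

$$(b_k^\top\Sigma b_k)^{1/2}=\Big\|\sum_i\sqrt{\lambda_i}\langle b_i^0,b_k\rangle u^0_{1,i}\Big\|\le\sum_i\sqrt{\lambda_i}D_{ik}.$$

The square of the last sum equals $(1-\theta_k)\sum_i\lambda_iD_{ik}-\nu_k$.

For part 3, let $\zeta=\|(b_k)_S\|^2$. For $j=2,3$, the vector $u_{j,k}$ has squared mass at least $\zeta$ on at most $|S|$ coordinates, and $U_j^0$ is $o(1)$ on these coordinates. So $\|(U_j^0)^\top u_{j,k}\|\le\sqrt{1-\zeta}+o(1)$, and $1-\theta_k\le1-\zeta+o(1)$. Taking $S=\{l:(b_k)_l^2>\eta\}$ gives $\|b_k\|_4^4\le\theta_k^2+\eta+o(1)$ for every $\eta>0$. ∎

## 4 Recovery and Collapse of Global Minimizers

Hats denote a global minimizer. All limits in the theorems hold in probability, uniformly over the choice of minimizer. The first result applies at every scale, and is proved in Sect. 4.1.

**Theorem 4.1 (Inconsistency below the threshold).** *Let $\gamma,\delta>0$ be arbitrary.*

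1. *If $\lambda_R<\lambda_*$, there is $\eta>0$ such that, with probability tending to one, every minimizer of (1) has a pattern with $\|\hat b_k\|_\infty\ge\eta$. This pattern stays a positive distance from the span of the true patterns.*
2. *Add to (1) the constraints $\|b_k\|_\infty\le\eta_N$, where $\max_i\|b_i^0\|_\infty\le\eta_N\to0$. Then, whatever the energies, $\|\hat b_i-b_i^0\|\to0$ for all $i$, up to order and signs.*

Part 2 shows that the data do contain enough information to recover the weak components. The second result, proved in Sect. 4.2, shows that $\lambda_*$ is exact.

**Theorem 4.2 (Exact threshold and collapse).** *There is $\gamma_0=\gamma_0(d,R,\Lambda)>0$ with the following property. Suppose that $\gamma/\delta\le\gamma_0$ and that no $\lambda_i$ equals $\lambda_*$. Let $q$ be the number of $\lambda_i$ exceeding $\lambda_*$. Then, up to order and signs:*

1. *$\|\hat b_i-b_i^0\|\to0$ for $i\le q$.*
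2. *For $i>q$ there are distinct random pixels $l_i$ such that*
$$\|\hat b_i-e_{l_i}\|\to0,\qquad\frac1N\sum_r\min\big\{1,|(\hat{\mathcal X}-\mathcal N)_{r,l_i}|\big\}\to0.$$
3. *If $q<R$, then $\|\hat{\mathcal X}\|_F/\|\mathcal A_0\|_F\to\infty$ and*
$$\Big\|\frac{\hat{\mathcal X}}{\|\hat{\mathcal X}\|_F}-\frac{\mathcal A_0}{\|\mathcal A_0\|_F}\Big\|_F\to\sqrt2.$$

The ratio $\gamma/\delta$ is fixed here, and $\gamma_0$ does not depend on how close the energies are to $\lambda_*$. For $\Lambda>2R$, the assumptions allow every value of $q$. The last quantity is the error measure of [1], so one weak component makes the whole fit asymptotically orthogonal to the truth.

### 4.1 Proof of Theorem 4.1

The first lemma is a quantitative expansion of the kind that underlies Wilks' theorem [12].

**Lemma 4.1.** *If $\dim V\le R$ and $w=w(V)\le c$, then*

$$\mathbb EG_V\le\tfrac\gamma2\dim V+\kappa\|Pm\|^2+C\gamma w(\sqrt\gamma+w^{1/4})+o(1).$$

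*If $w\to0$, then $\mathbb EG_V=\frac\gamma2\dim V+\kappa\|Pm\|^2+o(1)$.*

*Proof.* We may assume $V\ne\{0\}$. Let $\kappa'=\min_l\mathbb E\psi'(a_l)=\kappa-o(1)$ and $\Delta={\rm diag}(\psi'(a_l)-\mathbb E\psi'(a_l))$. Taylor's formula gives, for every $z$,

$$\ell(z)\le2\langle\psi(a),z\rangle-\kappa'\|z\|^2-z^\top\Delta z+\tfrac12\|z\|_3^3.\tag{11}$$

Put $g=P\psi(a)$ and $h=\|P\Delta P\|_F$. By (7)–(9),

$$\mathbb E\|g\|^2=\tfrac{\kappa\gamma}2\dim V+\kappa^2\|Pm\|^2+o(1),\qquad\mathbb E\|g\|^4\le C\gamma(\gamma+w^2),\qquad\mathbb Eh^2\le C\gamma w^2.$$

For $x\in V$ we have $\|x\|_3^3\le w\|x\|^3$. Hence

$$\ell(x)\le\varphi(x):=2\langle g,x\rangle-(\kappa'-h-2w\|x\|)\|x\|^2.$$

Also $x_l^2\le w\|x\|^2$, and $\rho(t)\ge t^2/2$ on $[-1,1]$. Since $\Phi$ increases along rays,

$$\Phi(x)\ge\tfrac12\min(\|x\|^2,1/w).\tag{12}$$

Suppose that $h\le\kappa/4$ and $\Phi(x)<1/(2w)$. Then $\kappa'-h-2w\|x\|\ge\kappa/2$, so $\varphi(x)\ge0$ requires $\|x\|\le4\|g\|/\kappa$. Under these two conditions, therefore,

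$$\varphi(x)\le Z:=\|g\|^2/\kappa'+C(h+w\|g\|)\|g\|^2.\tag{13}$$

By Cauchy–Schwarz,

$$\mathbb EZ\le\tfrac\gamma2\dim V+\kappa\|Pm\|^2+C\gamma w(\sqrt\gamma+w)+o(1).\tag{14}$$

For later use, (13) and (14) hold for any random $h\ge0$ with $\mathbb Eh^2\le C\gamma w^2$.

Take $K=C\log(1/w)$ so that $\mathbb E[T_V;T_V>K]\le C\gamma w^2$. If $T_V\le K$, a maximizer of $\ell$ has $\Phi(x)\le8K/\kappa<1/(2w)$. Thus

$$G_V\le Z+T_V\mathbf 1_{\{T_V>K\}}+K\mathbf 1_{\{h>\kappa/4\}}.$$

The last two terms have mean at most $C\gamma w^2\log(1/w)$, which proves the upper bound. For the lower bound, Taylor's formula and (7) give $\ell(g/\kappa)\ge\|g\|^2/\kappa-C(h+w\|g\|)\|g\|^2$. ∎

**Lemma 4.2.** *Put $\Gamma_s=R\mu+\kappa\sum_{i\le s}(\lambda_i-\lambda_*)$. The span $\hat V$ of the patterns of any minimizer of (1) satisfies*

$$\Gamma(\hat V)\ge\max_{0\le s\le R}\Gamma_s-o_{\mathbb P}(1).$$

*Proof.* For $j\ge2$, set the first $R$ rows of $U_j^0$ to zero and take the polar factor. This changes $U_j^0$ by $o(1)$. Then replace column $i$ by $e_i$ for each $i>s$.

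The resulting admissible space is $V=V_0\oplus\mathbb R^S$, with $|S|=R-s$, $V_0\subset\mathbb R^{S^c}$ and $w(V_0)\to0$. Here $G_V=\Phi(a_S)+G_{V_0}$. Since $(b_i^0)^\top\Sigma b_i^0=\lambda_i$, Lemma 4.1 and (2) give $\Gamma(V)=\Gamma_s+o(1)$. Now apply Chebyshev's inequality at $V$ and Lemma 3.2 at $\hat V$. ∎

*Proof of Theorem 4.1.* If all $\|b_k\|_\infty\le\eta$, then $w(V)\le R\eta$. For small $\eta$, Lemmas 3.3 and 4.1 give

$$\Gamma(V)\le\Gamma_R-\kappa\sum_i\lambda_i\Big(1-\sum_kD_{ik}\Big)-\kappa\sum_k\nu_k+C\eta+o(1).\tag{15}$$

If $\lambda_R<\lambda_*$, then $\Gamma_{R-1}>\Gamma_R$. Choosing $C\eta<\Gamma_{R-1}-\Gamma_R$ and applying Lemma 4.2 proves part 1.

In part 2 the true patterns are feasible, so the same comparison gives $\Gamma(\hat V)\ge\Gamma_R-o_{\mathbb P}(1)$. By (15), every row sum of $D$ tends to $1$ and every $\nu_k$ tends to $0$. Each limit of $D$ is therefore doubly stochastic with one nonzero entry per column, and so is a permutation matrix. ∎

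### 4.2 Proof of Theorem 4.2

Take $\bar\gamma=1$. We need two more estimates. The first applies to all subspaces and will force the leverages close to $0$ or $1$.

**Lemma 4.3.** *For each $\varepsilon>0$ there are $\eta\in(0,\varepsilon]$ and $\gamma_1>0$ such that, for $\gamma\le\gamma_1$, $\dim V\le R$ and $S=\{l:p_l>\eta\}$,*

$$\mathbb EG_V\le\|Pm\|^2+\gamma\Big[\frac12\sum_{l\notin S}p_l+\sum_{l\in S}(p_l+p_l^2)+\varepsilon\Big]+o(1).$$

*In particular, $\mathbb EG_V\le C\gamma$ for small $\gamma$.*

*Proof.* By Lemma 3.1 and (3), there is $L=L(\varepsilon)$ such that $\mathbb EG_V\le\mathbb E\ell(x)+\varepsilon\gamma/2$, where $x$ maximizes $\ell$ over $V\cap\{\|x\|\le L\}$. In this proof $C$ may depend on $L$, and $O(\cdot)$ may also depend on $\eta$. Note that $|S|\le R/\eta$.

From $\ell(x)\ge0$, (3) and (5), we get $\|x\|\le C(\|P\psi(a)\|+\sum_lp_l\bar a_l)$. So $\mathbb E\|x\|^2\le C\gamma$. Put $g=P\psi(a_{S^c})$ and $Q=\sum_{l\notin S}p_l\bar a_l$. By (7)–(9),

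$$\mathbb E\|g\|^2\le\frac\gamma2\sum_{l\notin S}p_l+\|Pm\|^2+o(1),\qquad\mathbb E\|g\|^4\le C\gamma(\gamma+\eta),\qquad\mathbb EQ^2\le C\gamma(\sqrt\gamma+\eta).$$

Hence $\mathbb E[Q\|x\|^2]\le C\gamma(\gamma^{1/4}+\sqrt\eta)$. Let $\tau=\gamma^{1/4}$. We distinguish two cases.

If $\|a_S\|\le\tau$, put $v=\|g\|+\|a_S\|$. Using the first bound of (5) on $S$ and the second off $S$, we obtain

$$\ell(x)-2Q\|x\|^2\le2v\|x\|-\log(1+\|x\|^2)\le v^2+Cv^4.$$

The last step holds because the middle expression is positive only when $\|x\|\le Cv$. Since $\mathbb E[\|a_S\|^2;\|a_S\|\le\tau]=O(\gamma\tau)$, this case contributes at most $\mathbb E\|g\|^2+C\gamma\eta+O(\gamma^{9/8})$.

If $\|a_S\|>\tau$, then (5) off $S$ and (3) give

$$\ell(x)-2Q\|x\|^2\le\Phi(a_S)-\Phi(a_S-x)+2L\|g\|\le Y+2L\|g\|,$$

where $Y=\Phi(a_S)-\rho(\|(I-P)a_S\|)\ge0$. By independence, $\mathbb E[\|g\|;\|a_S\|>\tau]=O(\gamma^{5/4})$.

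To bound $\mathbb EY$, replace $a_S$ by $\xi_S$ at a cost of $o(1)$. For $l\in S$, consider the event that $|\xi_l|>\tau$ and all other entries of $\xi_S$ have modulus at most $\tau^2$. These events are disjoint, and on the $l$-th one,

$$\rho(\|(I-P)\xi_S\|)\ge\rho(\sqrt{1-p_l}\,\xi_l)-|S|\tau^2.$$

We have $\mathbb E\rho(\sqrt{1-p_l}\,\xi_l)=2\log(1+\gamma\sqrt{1-p_l})$. Restricting to the event and subtracting $|S|\tau^2$ on it loses $O(\gamma\tau+\gamma^2/\tau^2)$. Therefore

$$\mathbb EY\le2\gamma\sum_{l\in S}\big(1-\sqrt{1-p_l}\big)+O(\gamma^{5/4})+o(1).$$

Finally, $2(1-\sqrt{1-p})\le p+p^2$ on $[0,1]$. Add the estimates, and choose first $\eta$ and then $\gamma_1$. ∎

The second estimate shows that tilting a coordinate direction has a cost of first order in the tilt. This is what makes the threshold exact.

**Lemma 4.4.** *Let $V=V_0\oplus\{t+Ht:t\in\mathbb R^S\}$ have dimension $R$, where $V_0$ and the range of the linear map $H$ are orthogonal subspaces of $\mathbb R^{S^c}$. Put $w=w(V_0)$ and $\alpha=\|H\|_F$, and let $P_0$ project onto $V_0$. If $w,\alpha,\gamma$ are below a small constant, then*

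$$\mathbb EG_V\le|S|\mu+\tfrac\gamma2\dim V_0+\kappa\|P_0m\|^2-c\gamma\alpha+C\gamma w(\sqrt\gamma+w^{1/4})+o(1).$$

*Proof.* By Lemma 4.1 we may assume $\alpha>0$. Let $P_1$ project onto the range of $H$. Put $W=V_0\oplus{\rm ran}\,H$, $T=T_W$ and $v=Ha_S$. Then $G_V=\Phi(a_S)+G'$, where

$$G'=\max_{x\in V_0,\ u\in\mathbb R^S}\big[\ell(x+v+Hu)-\Phi(u)\big]\le G_W\le T.$$

With $\Delta$ as in (11), define

$$g_1=P_1\psi(a),\qquad h=\|P_0\Delta P_0\|_F+8\|P_0\Delta P_1\|_F^2,\qquad h'=\|P_1\Delta P_1\|_{\rm op}\le2.$$

These variables, as well as $G_W$ and $T$, are independent of $a_S$. Since $\|P_0e_le_l^\top P_1\|_F^2=(P_0)_{ll}(P_1)_{ll}$, (9) gives $\mathbb Eh^2\le C\gamma w^2$. Moreover, $\mathbb Eh'\le C\sqrt\gamma$ and $\mathbb E\|g_1\|^2\le C\gamma$. By (4), $\|g_1\|^2\le T$.

Choose $K=C\log(1/(w+\alpha))$ with $\mathbb E[1+T;T>K]\le C\gamma(w+\alpha)^2$. Let

$$\mathcal E=\{\|a_S\|_\infty\le1/(16\sqrt R\,\alpha)\}.$$

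On $\mathcal E\cap\{T\le K\}$ we have $\|v\|\le1/16$, so $G'\ge\ell(v)\ge-\sqrt K$ by (4). A maximizing pair $(x,u)$ then satisfies, with $z=x+v+Hu$,

$$\ell(z)\ge\Phi(u)-\sqrt K,\qquad\Phi(z)\le CK.\tag{16}$$

*Step 1: large $u$.* Put $L=\alpha^{-3/4}$. Let $\mathcal F$ be the event that (16) holds for some pair with $\|u\|_\infty>L/2$.

Condition on $a_S$, and tile $\mathbb R^S$ by cubes of side $L$ centered at $Lj$, $j\in\mathbb Z^S$. On the $j$-th cube, $\Phi(u)\ge\Phi(Lj/2)$, and $Hu$ varies by at most $1$. By (3) and (12), the vectors $x$ with $\Phi(z)\le CK$ for some $u$ in this cube form a deterministic set of diameter at most $C\sqrt K$. Cover it by $CK^{R/2}$ unit cubes in $V_0$.

The product of two such cubes is mapped by $(x,u)\mapsto z$ onto a polytope of bounded diameter. If (16) holds there, the vertex bound gives a vertex with $\ell\ge\Phi(Lj/2)-\sqrt K-C$. For $j\ne0$ this level is large, so Proposition 2.1(2) yields

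$$\mathbb P(\mathcal F)\le C\gamma K^{R/2}e^{\sqrt K}\sum_{j\ne0}e^{-\Phi(Lj/2)}\le C\gamma K^{R/2}e^{\sqrt K}L^{-2}\le C\gamma\alpha^{4/3}.$$

Let $\mathcal B=\mathcal F\cup\{T>K\}\cup\{h>\kappa/4\}$. It follows that

$$\mathbb E[1+T;\mathcal B]\le C\gamma(w^{5/4}+\alpha^{5/4}).\tag{17}$$

*Step 2: small $u$.* On $\mathcal E\setminus\mathcal B$, a maximizing pair has $\alpha\|u\|\le\sqrt R\,\alpha^{1/4}$. Thus $y=v+Hu$ has norm at most $1/8$, and $\Phi(x)\le CK<1/(2w)$. Apply (11), using $x\perp y$, $\kappa'\ge7/8$ and

$$2|x^\top\Delta y|\le8\|P_0\Delta P_1\|_F^2\|x\|^2+\tfrac18\|y\|^2,\qquad\tfrac12\|x+y\|_3^3\le2w\|x\|^3+\tfrac14\|y\|^2.$$

With $Z$ defined by (13) for $V_0$ and the present $h$, we obtain

$$\ell(z)\le Z+2\langle g_1,y\rangle-(\tfrac12-h')\|y\|^2.$$

Substituting $y=v+Hu$ gives

$$G'\le Z+2\langle g_1,v\rangle-(\tfrac14-2h')\|v\|^2+\big[2\alpha\|g_1\|\|u\|+5\alpha^2\|u\|^2-\rho(\|u\|)\big].$$

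For $\|u\|\ge1$ the bracket is negative, because its positive terms total at most $C\sqrt K\alpha^{1/4}<\log2$. For $\|u\|\le1$ it is at most $2\alpha\|g_1\|\|u\|-\|u\|^2/4\le4\alpha^2\|g_1\|^2$.

*Step 3: expectations.* Set

$$Z'=\mathbf 1_{\mathcal E}\big[2\langle g_1,v\rangle-(\tfrac14-2h')\|v\|^2\big]+4\alpha^2\|g_1\|^2.$$

Since $Z\ge0$ and $Z'\ge-C(1+T)$, in all cases

$$G'\le Z+Z'+\mathbf 1_{\mathcal E^c}G_W+C(1+T)\mathbf 1_{\mathcal B}.$$

By independence, (8) and Lemma 4.3, the third term has mean at most $C\gamma^2\alpha$.

Symmetry of the noise density gives $|\mathbb E[a_l;|a_l|\le t]|\le2|m_l|$ for every $t$. So the linear term in $Z'$ has mean $o(1)$. Given $\mathcal E$, the entries of $a_S$ are independent with variance at least $c\gamma/\alpha$. Hence $\mathbb E[\|v\|^2;\mathcal E]\ge c\gamma\alpha$, and

$$\mathbb EZ'\le-c\gamma\alpha+C\gamma\alpha^2+o(1).$$

Combine this with (14), (17) and $\mathbb E\Phi(a_S)=|S|\mu+o(1)$. For small $\alpha$ and $\gamma$, the term $-c\gamma\alpha$ absorbs the other terms containing $\alpha$. ∎

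*Proof of Theorem 4.2.* We have $\Gamma_q=\max_s\Gamma_s$. By Lemma 4.2, the claims about patterns follow once they are proved for every sequence of admissible spaces with

$$\Gamma(V)\ge\Gamma_q-o(1).\tag{18}$$

*Step 1: the leverages are close to $0$ or $1$.* Apply Lemma 4.3 with a small constant $\varepsilon$. Lemma 3.3(3) gives $\sum_{l\in S}p_l\le R-\sum_{i,k}D_{ik}+o(1)$. Using also Lemma 3.3(2), we get

$$\Gamma(V)\le2\gamma R+\sum_{i,k}(\lambda_i-\tfrac32\gamma)D_{ik}-\gamma\sum_{l\in S}p_l(1-p_l)+\varepsilon\gamma+o(1).$$

Since $\lambda_i\le\Lambda\gamma$ and $|\lambda_*-\frac32\gamma|\le C\gamma^2$, the first two terms total at most $\Gamma_q+C\gamma^2$. For small $\gamma$, (18) forces $\sum_{l\in S}p_l(1-p_l)\le2\varepsilon$.

Redefine $S=\{l:p_l>1/2\}$. Then $\sum_{l\in S}(1-p_l)\le4\varepsilon$, and $p_l\le4\varepsilon$ off $S$. The principal submatrix $P_{SS}$ is therefore invertible. So $V$ has the form in Lemma 4.4, with $V_0=\{x\in V:x_S=0\}$ and $P_{SS}=(I+H^\top H)^{-1}$. Consequently

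$$\sum_{l\in S}(1-p_l)\le\alpha^2\le8\varepsilon,\qquad w^2\le4R\varepsilon.$$

*Step 2: the patterns converge.* By Lemma 3.3(1), $p_l\le\max_k|(b_k)_l|$. For each $l\in S$, some pattern thus lies within $\sqrt2\,\alpha$ of $\pm e_l$. Different pixels give different patterns.

Let $J$ index the remaining patterns, so that $|J|=\dim V_0$, and put $\theta=\sum_{k\in J}\theta_k$. Since $P_0\preceq P=\sum_kb_kb_k^\top$, Lemma 3.3 gives

$${\rm tr}(P_0\Sigma)\le\sum_{k\in J}\Big(\sum_i\lambda_iD_{ik}-\nu_k\Big)+C\gamma\alpha^2+o(1),$$

$$w\le\sum_k\|(b_k)_{S^c}\|_4^2\le\theta+C\alpha^2+o(1).$$

Insert these bounds in Lemma 4.4, averaged over the frames. Use (2), the identity $|J|=\theta+\sum_i\sum_{k\in J}D_{ik}$, and the inequality $\kappa\lambda_*\ge\gamma$ for small $\gamma$. If $\varepsilon$ and then $\gamma_0$ are small enough, we obtain

$$\Gamma(V)\le R\mu+\kappa\sum_i(\lambda_i-\lambda_*)\sum_{k\in J}D_{ik}-\kappa\sum_{k\in J}\nu_k-c\gamma(\theta+\alpha)+o(1).$$

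The first two terms total at most $\Gamma_q$. By (18), $\alpha$, $\theta$ and the $\nu_k$ with $k\in J$ tend to zero. Moreover, $\sum_{k\in J}D_{ik}$ tends to $1$ for $i\le q$ and to $0$ for $i>q$. Hence eventually $|J|=q$, and these columns of $D$ approach the first $q$ coordinate vectors in some order. This proves part 1. Since $\alpha\to0$, it also proves the first claim of part 2.

*Step 3: the fit copies the noise.* Let $\hat x_r$ be the fitted frames. By Lemmas 3.1 and 3.2, with probability tending to one,

$$\frac1N\sum_r\Phi(\hat x_r)\le\frac8{\kappa N}\sum_rT_{\hat V}(a_r)\le C.\tag{19}$$

For $l\in S$, the space $\hat V$ contains a vector $e_l+y$ with $y_l=0$ and $\|y\|\le\alpha'$, where $0<\alpha'\to0$. Put $s_r=(a_r-\hat x_r)_l$. The loss of frame $r$ along $\hat x_r+t(e_l+y)$ is minimal, hence stationary, at $t=0$. Since $\rho''\le2$,

$$0\le\rho(s_r-t)-\rho(s_r)+\rho'(s_r)t+\alpha'^2t^2\quad\text{for all }t.$$

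Taking $t=-{\rm sign}(s_r)/\alpha'$ gives $|\rho'(s_r)|\le\alpha'[1+\rho(|s_r|+1/\alpha')]$. For each fixed $L$, therefore, eventually no $|s_r|$ lies in $[1/L,L]$.

By Hoeffding's inequality, the fraction of frames with $|\mathcal N_{r,l}|>L$ converges to $\mathbb P(|\xi_l|>L)$, uniformly over the $M\le N^d$ pixels. Together with (19), this shows that the fraction with $|s_r|>L$ is small when $L$ is large. Since $\|m_r\|_\infty\to0$ uniformly in $r$, part 2 follows.

Finally, let $q<R$. Cauchy noise has infinite second moment, so part 2 and the same uniform convergence give $\|\hat{\mathcal X}\|_F^2/N\to\infty$. On the other hand, $\|\mathcal A_0\|_F^2=N\sum_i\lambda_i$. By (19), at most $CN/\rho(L)$ frames have $\|\hat x_r\|>L$. Hence

$$|\langle\hat{\mathcal X},\mathcal A_0\rangle|\le C\sum_r\|\hat x_r\|\le CNL+C\sqrt{N/\rho(L)}\,\|\hat{\mathcal X}\|_F.$$

Divide by $\|\hat{\mathcal X}\|_F\|\mathcal A_0\|_F$, let $N\to\infty$, and then let $L\to\infty$. This proves part 3. ∎

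## 5 Conclusions

In orthogonal tensor approximation with the Cauchy loss, every true component competes with a fiber of noise. A component with energy per frame below $\lambda_*$ makes the global minimizer inconsistent, even under maximum likelihood. For $\gamma/\delta\le\gamma_0$, the components above $\lambda_*$ are recovered and the others are replaced by fibers. Bounding the entries of the patterns restores their consistency.

We have not computed $\gamma_0$, and it remains open whether Theorem 4.2 extends to $\delta=\gamma$. Our results concern global minimizers. They do not determine which stationary point HQ-ADMM reaches, and they do not conflict with the synthetic experiments of [1], which use cubical tensors.
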